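# On the exact minimax risk and the inefficiency of linear estimators in errors-in-variables regression with known ordinary smooth response errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded regression function with bounded $r$-th derivative is observed at uniformly distributed points of an interval. These points are measured with normal errors of known variance. We prove an asymptotic minimax lower bound at interior points, for the function and for its derivatives of order $j<r$. It holds for every distribution of the independent response errors. If that distribution is known and ordinary smooth, the bound is attained, including its constant. For centred response errors of positive finite variance, the maximal root mean squared error of any estimator linear in the responses is asymptotically at least $(\pi/2)^{r-j}$ times the bound.

*Mathematics Subject Classification:* 62G08, 62C20, 41A44.

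*Key words and phrases:* errors in variables, exact minimax constant, linear estimators, Euler splines, level crossings, Markov moment problem.

## 1. Introduction

Zwanzig [14] considers regression with uniform design on $[0,1]$, normal measurement errors, and a regression function with Lipschitz second derivative. She shows that a local naive estimator with deconvolution weights recovers the function and its tangent at the rate $(\log n)^{-1/2}$. We ask how far this can be improved.

Fan and Truong [5] obtained the optimal rate $(\log n)^{-r/2}$ for $r$ derivatives, in a model without a prescribed compact support of the design. Delaigle, Fan and Carroll [2] extended their estimator to local polynomials. In density deconvolution, compact support leads to powers of
$$m=m_n=\frac{\log n}{\log\log n},$$
see Meister [9] and Gassiat, Le Corff and Lehéricy [6]. Exact constants for supersmooth densities are due to Butucea and Tsybakov [1].

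The estimators of [2] and [5] and the local naive estimator are linear in the responses. In Gaussian linear models with convex parameter sets, this restriction costs at most a factor $1.25$ in mean squared error, see Donoho [3]. In the model of [14], however, the response error is independent of the design point. Such independence is used for identification by Schennach and Hu [12] and in [6]. We determine exactly what it is worth for estimation when the response error has a known ordinary smooth law, such as a Laplace or uniform law.

For such errors, take the bounded functions whose second derivative has Lipschitz constant $L$. The minimax root mean squared errors for $g(x)$ and $g'(x)$, $0<x<1$, are then asymptotically
$$\frac L3\,\frac{(x(1-x))^{3/2}}{m^3}\qquad\text{and}\qquad \frac L2\,\frac{x(1-x)}{m^2}.$$
Every linear estimator of $g(x)$ loses asymptotically at least the factor $(\pi/2)^6\approx15$ in maximal mean squared error. This loss grows without bound with the smoothness.

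The reason can be described informally. A linear estimator sees about $m$ moments of $g$. Their resolution at $x=1/2$ is the spacing $\pi/(2m)$ of the Chebyshev nodes. The whole sample determines $m$ moments of *every set* $\{g>t\}$. Two different sets sharing these moments have, on average, at least about $m$ endpoints each. Smoothness prevents the endpoints from crowding near $0$ and $1$ as the Chebyshev nodes do, and the resolution improves to $1/m$.

The proofs use several known ideas:

- Markov's exponential transform, see [10] for an account and for stability results;
- the constrained equilibrium measure of equally spaced points, see Rakhmanov [11];
- moment comparison of normal mixtures, see Wu and Yang [13].

The new steps are a sharp bound for the mean number of level crossings, a sharp stability estimate, and a deformation of the Euler spline that preserves the required moments of all its level sets.

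The lower bound holds for all response errors. Its attainment is not claimed for normal response errors or for errors of unknown law. For those, if they are centred with finite variance, we obtain only the optimal order.

## 2. The model and methods

We observe
$$y_i=g(\xi_i)+\varepsilon_i,\qquad x_i=\xi_i+\delta_i,\qquad i=1,\dots,n. \tag{1}$$
All $\xi_i,\delta_i,\varepsilon_i$ are independent. Here $\xi_i\sim U[a_0,a_1]$, $\delta_i\sim N(0,\sigma^2)$ with known $\sigma>0$, and the $\varepsilon_i$ have a common characteristic function $\Phi_\varepsilon$. For an integer $r\ge1$ and $B,L>0$, the function $g$ belongs to
$$\mathcal G=\{g\in C^{r-1}[a_0,a_1]:\ \|g\|_\infty\le B,\ g^{(r-1)}\text{ is $L$-Lipschitz}\}. \tag{2}$$
This set is compact in $C^{r-1}$, and its elements are uniformly Lipschitz. The smoothness assumed in [14] is $r=3$.

We call the response errors **ordinary smooth** if, for some $\alpha>0$ and all large $T$,
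$$\operatorname{Leb}\{|\omega|\le T:\ |\Phi_\varepsilon(\omega)|<T^{-\alpha}\}\le 1/T. \tag{3}$$
This includes Laplace, centred gamma and uniform errors, and also $\varepsilon_i=0$. It excludes normal errors.

For $a_0<x<a_1$ and $0\le j<r$ put
$$R_n(x,j)=\inf_{\widehat T}\sup_{g\in\mathcal G}\big(E_g(\widehat T-g^{(j)}(x))^2\big)^{1/2},\qquad R_n^\infty=\inf_{\widehat g}\sup_{g\in\mathcal G}\big(E_g\|\widehat g-g\|_\infty^2\big)^{1/2}.$$
Let $R_n^{\rm lin}(x,j)$ be the first infimum restricted to **linear estimators** $W_0+\sum_iW_iy_i$, where the $W_i$ are arbitrary measurable functions of $x_1,\dots,x_n$.

Let $e\in C^{r-1}(\mathbb R)$ be the Euler spline. It is even, $e(u+\pi)=-e(u)$, $e'<0$ on $(0,\pi)$, and $e^{(r)}=\pm1$ alternately on consecutive intervals of length $\pi$. One has $\|e^{(j)}\|_\infty=K_{r-j}$, where $K_1=\pi/2$, $K_2=\pi^2/8$, $K_3=\pi^3/24,\dots$ are the Favard constants. Write $e_\ell(u)=(\ell/\pi)^re(\pi u/\ell)$. Kolmogorov's inequality [8] states that, for $f$ on $\mathbb R$ with $L$-Lipschitz $f^{(r-1)}$,
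$$\|f\|_\infty\le K_rL(\ell/\pi)^r\quad\Longrightarrow\quad\|f^{(j)}\|_\infty\le K_{r-j}L(\ell/\pi)^{r-j}. \tag{4}$$

The risks will be compared with
$$\psi_n(x,j)=K_{r-j}L\left(\frac{2\sqrt{(x-a_0)(a_1-x)}}{\pi m}\right)^{r-j}. \tag{5}$$
Their ratios to $\psi_n$ are unchanged by affine changes of the design variable. **In all constructions and proofs we therefore take $[a_0,a_1]=[-1,1]$.** The letter $C$ denotes constants independent of $n$.

Let $H_k(u)=E(u+\mathrm i\delta_1)^k$ be the Hermite polynomials. They satisfy
$$E(H_k(x_1)\mid\xi_1)=\xi_1^k,\qquad EH_k(x_1)^2\le C^kk!. \tag{6}$$
Assume (3), fix $0<\eta<1$, and put
$$d=\lfloor(1-\eta)m\rfloor,\qquad T=n^{\eta/(2\alpha+4)},\qquad\Omega=\{|\omega|\le T:|\Phi_\varepsilon(\omega)|\ge T^{-\alpha}\}.$$
Define
$$\Delta_n(g)=\sum_{k=0}^{d-1}\int_\Omega\Big|\frac{2}{n\Phi_\varepsilon(\omega)}\sum_{i=1}^nH_k(x_i)\exp(\mathrm i\omega y_i)-\int_{-1}^1u^k\exp(\mathrm i\omega g(u))\,du\Big|^2d\omega$$
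and $\mathcal C_n=\{g\in\mathcal G:\Delta_n(g)\le T^{-2}\}$. The **midrange estimator** is
$$\widehat g_j(x)=\tfrac12\Big(\max_{g\in\mathcal C_n}g^{(j)}(x)+\min_{g\in\mathcal C_n}g^{(j)}(x)\Big), \tag{7}$$
with $\widehat g_j=0$ if $\mathcal C_n$ is empty. It is measurable, because $\mathcal G$ is compact and $\Delta_n$ is jointly continuous in $g$ and the data.

## 3. Main results

The lemmas used here are proved in Section 4. Throughout, $a_0<x<a_1$ and $0\le j<r$ are fixed.

**Theorem 1.** *In the model (1), (2), for every distribution of the response errors,*
$$\liminf_{n\to\infty}R_n(x,j)/\psi_n(x,j)\ge1.$$

*Proof.* Fix $0<\eta<1$ and $0<c<\sqrt{1-x^2}$. Take $q$ and $x'$ from Lemma 5, with $x'$ so close to $x$ that
$$x+(1-\eta)([-1,1]-x')\subset(-1,1).$$
Let $N$ be the least multiple of $q$ with $2cN-4\ge(1+\eta)m$, and take $\Psi$ and $k_N$ from Lemma 6. Choose $s_N\in[k_N,k_N+1]$ with $|e^{(j)}(2\pi s_N)|=K_{r-j}$. Put
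$$\ell=\frac{1-\eta}N,\qquad s(u)=s_N+\frac{u-x}{2\ell},\qquad a=(1-\eta)L(\ell/\pi)^r,$$
and define
$$g(u)=a\,e(2\pi s(u)),\qquad\tilde g(u)=a\,e\big(2\pi\Psi^{-1}(s(u))\big).$$
By Lemma 6.1 and the chain rule, both functions lie in $\mathcal G$ for large $n$.

By the choice of $x'$, the interval $s([-1,1])$ contains $[\frac12,N+\frac12]$ for large $n$. For $|t|<aK_r$, the set $\{g>t\}$ is given in the variable $s$ by $\bigcup_{k\in\mathbb Z}(k-\tau,k+\tau)$, with some $0<\tau<\frac12$. The set $\{\tilde g>t\}$ is given by the image of this union under $\Psi$. By Lemma 6.3 the two sets have equal moments of all orders below $2cN-3$. For other $t$ they agree up to null sets. By Lemma 1.1, the total variation distance between the two laws of the sample tends to zero.

Lemma 6.2 and $e(u-\pi)=-e(u)$ give $\tilde g^{(j)}(x)=-(1+o(1))g^{(j)}(x)$. Integrate the inequality $(\widehat T-v)^2+(\widehat T-\tilde v)^2\ge(v-\tilde v)^2/2$ against the minimum of the two laws, with $v=g^{(j)}(x)$ and $\tilde v=\tilde g^{(j)}(x)$. This yields
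$$R_n(x,j)\ge(1-o(1))|g^{(j)}(x)|=(1-o(1))(1-\eta)K_{r-j}L(\ell/\pi)^{r-j}.$$
Here $\ell\sim\frac{1-\eta}{1+\eta}\cdot\frac{2c}m$. Let $\eta\to0$ and $c\to\sqrt{1-x^2}$. ∎

The next theorem shows that this bound is exact.

**Theorem 2.** *In the model (1), (2), suppose that the distribution of the response errors is known and satisfies (3). Then*

1. $R_n(x,j)\sim\psi_n(x,j)$,
2. $R_n^\infty\sim K_rL\big((a_1-a_0)/(\pi m)\big)^r$.

*Proof.* By Lemmas 2.2 and 4 and the compactness of $[-1,1]$,
$$\tfrac12d^r|g(u)-\tilde g(u)|\le K_rL\big(2\sqrt{1-u^2}/\pi\big)^r+o(1), \tag{8}$$
uniformly in the data, in $g,\tilde g\in\mathcal C_n$ and in $u\in[-1,1]$.

1. For any sequence of data and any $g_n,\tilde g_n\in\mathcal C_n$, consider
$$f_n(v)=\tfrac12d^r(g_n-\tilde g_n)(x+v/d).$$
These functions are uniformly bounded, their domains exhaust $\mathbb R$, and $f_n^{(r-1)}$ is $L$-Lipschitz. Hence they are precompact in $C^{r-1}$ on compact sets. By (8), each limit satisfies the hypothesis of (4) with $\ell=2\sqrt{1-x^2}$. Evaluating the $j$-th derivative at $v=0$, we obtain uniformly
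$$\tfrac12|g^{(j)}(x)-\tilde g^{(j)}(x)|\le(1+o(1))(1-\eta)^{j-r}\psi_n(x,j),\qquad g,\tilde g\in\mathcal C_n.$$
If the true function lies in $\mathcal C_n$, the right side bounds the error of (7). Otherwise the error is bounded by a constant, and by Lemma 2.1 this has probability at most $n^{-c_0}$. Let $\eta\to0$ and use Theorem 1.

2. The upper bound follows from (8) in the same way. The lower bound is Theorem 1 at the midpoint. ∎

In particular, a Laplace error of fixed known variance in the response costs asymptotically nothing compared with exact responses. Linear estimators reach the order of $\psi_n$ but not its constant.

**Theorem 3.** *In the model (1), (2), suppose that $E\varepsilon_1=0$ and $0<\operatorname{Var}\varepsilon_1<\infty$. Then*

1. $\liminf_{n\to\infty}R_n^{\rm lin}(x,j)/\psi_n(x,j)\ge(\pi/2)^{r-j}$,
2. *a linear estimator that does not depend on the law of $\varepsilon_1$ has maximal root mean squared error $O(m^{j-r})$.*

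*Proof.*

1. Write $x=\cos\theta_0$ with $0<\theta_0<\pi$, and fix $0<\eta<1$. Let $0\le\chi\le1$ be a smooth function on $(0,\pi)$, equal to $1$ near $\theta_0$ and supported where $\sin\theta\ge(1-\eta)\sin\theta_0$. Put $d=\lceil(1+\eta)m\rceil$ and $M=(1+2\eta)m$. Choose $v$ with $|e^{(j)}(v)|=K_{r-j}$, and define
$$f_0(\cos\theta)=(1-\eta)^{r+1}L\Big(\frac{\sin\theta_0}M\Big)^r\chi(\theta)\,e(M(\theta-\theta_0)+v).$$
The chain rule gives
$$\|f_0^{(r)}\|_\infty\le(1-\eta)L+o(1),\qquad|f_0^{(j)}(x)|\sim(1-\eta)^{r+1}K_{r-j}L\Big(\frac{\sin\theta_0}M\Big)^{r-j}.$$

   The Fourier series of $e$ converges absolutely and has no constant term. Integration by parts therefore gives $\int_0^\pi f_0(\cos\theta)\sin k\theta\,d\theta=O(m^{-A})$ for every $A$, uniformly in $1\le k\le d$. These are the integrals of $f_0$ against the Chebyshev polynomials of the second kind. Hence the $L^2[-1,1]$ projection of $f_0$ on the polynomials of degree below $d$ is $O(m^{-A})$ for every $A$. By Markov's inequality for polynomials, this holds in $C^r$ as well. Subtract the projection and call the result $f$. Then $\pm f\in\mathcal G$ for large $n$.

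   Put $\bar f_i=E(f(\xi_i)\mid x_i)$ and $\sigma_\varepsilon^2=\operatorname{Var}\varepsilon_1$. Given $x_1,\dots,x_n$, the average of the mean squared errors of a linear estimator under $f$ and $-f$ is at least
$$\Big(\sum_{i=1}^nW_i\bar f_i-f^{(j)}(x)\Big)^2+\sigma_\varepsilon^2\sum_{i=1}^nW_i^2\ \ge\ \frac{\sigma_\varepsilon^2f^{(j)}(x)^2}{\sigma_\varepsilon^2+\sum_i\bar f_i^{\,2}}.$$
By Jensen's inequality and Lemma 1.2, the expectation is at least $(1-o(1))f^{(j)}(x)^2$. Let $\eta\to0$.

2. Let $k$ be the largest odd integer with $(2r+2)k\le m/2$, and let $T_k$ be the Chebyshev polynomial. The polynomial $J(v)=(T_k(v/2)/(kv))^{2r+2}$ satisfies $0\le J(v)\le C(1+k|v|)^{-2r-2}$ on $[-2,2]$, and $J(v)\ge1/C$ for $|v|\le1/k$.

   Fit a polynomial of degree $r-1$ to $g$ on $[-1,1]$ by least squares with weight $J(u-x)$. The $j$-th derivative of the fit at $x$ is $\int\Lambda g$, where
$$\Lambda(u)=k^{j+1}J(u-x)\,p(k(u-x)),\qquad\deg p<r.$$
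The coefficients of $p$ are bounded, because the rescaled Gram matrix is bounded below. Taylor's formula gives $|\int\Lambda g-g^{(j)}(x)|\le Ck^{j-r}$.

   The polynomial $\Lambda$ has degree at most $m/2$ and coefficients bounded by $C^m$. Replace each power $u^l$ in $\Lambda$ by $H_l(u)$, obtaining $\Lambda^*$. By (6), $\frac2n\sum_iy_i\Lambda^*(x_i)$ has mean $\int\Lambda g$ and variance at most $n^{-1/2+o(1)}$. ∎

## 4. Auxiliary results

We use repeatedly that $d!=n^{\theta+o(1)}$ when $d\sim\theta m$. The first lemma applies the moment comparison of [13] conditionally on the value of the regression function.

**Lemma 1.** *Let $\eta>0$ and $d\ge(1+\eta)m$.*

1. *Suppose that $\int_{\{g>t\}}u^kdu=\int_{\{\tilde g>t\}}u^kdu$ for all $t$ and all $k<d$. Then the total variation distance between the laws of the sample under $g$ and $\tilde g$ tends to zero.*
2. *If $|f|\le B$ and $\int_{-1}^1 u^kf(u)\,du=0$ for $k<d$, then $E\,[E(f(\xi_1)\mid x_1)^2]=o(1/n)$.*

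*Proof.* Let $p_\sigma$ be the density of $\delta_1$. Let $\nu$ be a probability measure on $[-1,1]$, and let $\lambda$ be a signed measure there with vanishing moments of order below $d$. Translate both so that $\nu$ is centred. Their supports then lie in $[-2,2]$, and Jensen's inequality gives $\nu*p_\sigma\ge\exp(-2/\sigma^2)p_\sigma$. We have
$$\frac{p_\sigma(v-u)}{p_\sigma(v)}=\sum_k\frac{u^kH_k(v)}{k!\,\sigma^{2k}},\qquad\int H_kH_l\,p_\sigma=k!\,\sigma^{2k}1_{\{k=l\}}.$$
Therefore
$$\int\frac{(\lambda*p_\sigma)^2}{\nu*p_\sigma}\le C\|\lambda\|^2\sum_{k\ge d}\frac{4^k}{k!\,\sigma^{2k}}=\|\lambda\|^2\,o(1/n). \tag{9}$$

1. The hypothesis implies that $g(\xi_1)$ and $\tilde g(\xi_1)$ have the same law. For almost every $t$ under that law, it also implies that the conditional laws of $\xi_1$ given $g(\xi_1)=t$ and given $\tilde g(\xi_1)=t$ have equal moments of order below $d$. If $\varepsilon_i=0$, (9) shows that the $\chi^2$ divergence for one observation is $o(1/n)$, and the claim follows. Adding independent response errors cannot increase the total variation distance.

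2. Use (9) with $d\nu=du/2$ and $d\lambda=f\,du/2$. ∎

For two functions $g,\tilde g$ write
$$D_t=1_{\{g>t\}}-1_{\{\tilde g>t\}},\qquad\mu_k(t)=\int_{-1}^1u^kD_t(u)\,du.$$

**Lemma 2.** *Under (3), with $d$ and $\mathcal C_n$ as in Section 2, there is $c_0>0$ such that for large $n$:*

1. *$P_g(g\notin\mathcal C_n)\le n^{-c_0}$ for all $g\in\mathcal G$.*
2. *All $g,\tilde g\in\mathcal C_n$ satisfy*
$$\sum_{k<d}\int\mu_k(t)^2dt\le d^{-c_0d}. \tag{10}$$

*Proof.*

1. By independence and (6), the expression inside the modulus in $\Delta_n(g)$ is centred under $g$, and $E_g\Delta_n(g)\le T^{2\alpha+1}n^{-\eta+o(1)}$. Thus $P_g(\Delta_n(g)>T^{-2})\le T^{-1}n^{o(1)}$.

2. The Fourier transform of $\mu_k$ is
$$\frac1{\mathrm i\omega}\int_{-1}^1u^k\big(\exp(\mathrm i\omega g(u))-\exp(\mathrm i\omega\tilde g(u))\big)\,du.$$
Its modulus is at most $\min(4B,4/|\omega|)$. On $\Omega\cap\{|\omega|\ge T^{-1/2}\}$, the integrals of the squared moduli sum to at most $4/T$, by the definition of $\mathcal C_n$. By (3), the remaining frequencies contribute at most $CdT^{-1/2}$. Now use Plancherel's identity and $d^d\le n$. ∎

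The next lemma bounds the mean number of crossings of a suitably distributed level. Its proof averages over translates, as in Crofton's formula. The Euler spline shows that the coefficient of $|J|$ cannot be lowered.

**Lemma 3.** *Let $g\in\mathcal G$, $L'>L$, $\ell>0$ and $b\in\mathbb R$. Let $t=b+L'e_\ell(\Theta)$, where $\Theta$ is uniform on $(0,\ell)$. Then, for every interval $J\subset[-1,1]$,*
$$E\,\#\{u\in J:g(u)=t\}\le|J|/\ell+r+1.$$

*Proof.* Put $f=b+L'e_\ell$. For each $\tau$, the knots of $f(\cdot-\tau)$ divide $J$ into at most $|J|/\ell+2$ pieces. On each piece the $(r-1)$-th derivative of $g-f(\cdot-\tau)$ is strictly monotone, since $L'>L$. By Rolle's theorem, $g-f(\cdot-\tau)$ has at most $|J|/\ell+r+1$ zeros in $J$.

On $O=\{u\in J:\min f<g(u)<\max f\}$ define $\theta(u)\in(0,\ell)$ by $f(\theta(u))=g(u)$. This function is locally Lipschitz. A point $u\in O$ is a zero of $g-f(\cdot-\tau)$ exactly when $\tau\equiv u+\theta(u)$ or $\tau\equiv u-\theta(u)$ modulo $2\ell$. These two cases exclude each other. Integrate the number of zeros over $\tau\in[0,2\ell)$ and apply the area formula [4] twice:
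$$2\ell\Big(\frac{|J|}\ell+r+1\Big)\ge\int_O\big(|1+\theta'|+|1-\theta'|\big)\ge2\int_O|\theta'|=2\int_0^\ell\#\{u\in J:g(u)=f(v)\}\,dv.\qquad∎$$

Both the upper and the lower bound rest on one family of measures, the constrained equilibrium measures of [11]. Write $V_\nu(z)=\int\log|z-u|\,d\nu(u)$. For $0\le b<1$ let $\omega_b$ be the arcsine law on
$$I_b=[-\sqrt{1-b^2},\sqrt{1-b^2}\,].$$
Its potential $V_{\omega_b}$ is continuous on $\mathbb C$ and is minimal exactly on $I_b$. For $0<c<1$ put
$$\gamma_c=\int_0^c\omega_b\,db,\qquad G_c=V_{\gamma_c}-V_{\gamma_c}(0).$$
Then $G_c$ is continuous, and
$$G_c=0\text{ on }I_c,\qquad G_c>0\text{ off }I_c,\qquad G_c(z)=c\log|z|+O(1)\quad(z\to\infty). \tag{11}$$
Since $\int_0^{\sqrt{1-u^2}}\pi^{-1}(1-u^2-b^2)^{-1/2}db=\frac12$, we also have
$$\gamma_c\le\tfrac12du\ \text{ on }[-1,1],\qquad\gamma_c=\tfrac12du\ \text{ on }[-1,1]\setminus I_c. \tag{12}$$

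**Lemma 4.** *Consider a sequence of pairs $g,\tilde g\in\mathcal G$ satisfying (10), with fixed $c_0>0$ and $d\to\infty$. If $u_d\to u_*$ in $[-1,1]$, then*
$$\limsup\tfrac12d^r|g(u_d)-\tilde g(u_d)|\le K_rL\big(2\sqrt{1-u_*^2}/\pi\big)^r.$$

*Proof.* Suppose not. Pass to a subsequence and exchange $g,\tilde g$ if necessary. Then there are $c>\sqrt{1-u_*^2}$ with $c\ne1$, and $L''>L'>L$, such that
$$g(u_d)-\tilde g(u_d)\ge2L''\|e_\ell\|_\infty,\qquad\ell=2c/d.$$

1. *A random level.* Take $t$ as in Lemma 3, with $b=(g(u_d)+\tilde g(u_d))/2$, and put $h=d^{-r-1}$. The level $t$ lies between $\tilde g(u_d)$ and $g(u_d)$, at distance at least $d^{-r}/C$ from both. The class $\mathcal G$ is uniformly Lipschitz. After moving $u_d$ by at most $10h$, we therefore have, for large $d$ and every value of $t$,
$$D_t=1\quad\text{on }[u_d-10h,u_d+10h]\subset[-1,1]. \tag{13}$$

   Call $t$ good if $\sum_{k<d}\mu_k(t)^2\le d^{-c_0d/2}$, both functions take the value $t$ only finitely often, and $t$ is not a local extreme value of either. By (10), the first condition fails on a set of Lebesgue measure at most $d^{-c_0d/2}$. The second holds almost surely by Lemma 3. The third excludes countably many values. Since $d^r(t-b)$ has a fixed absolutely continuous law, $t$ is good with probability tending to one. Let $E'$ denote expectation conditional on this event.

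2. *The exponential transform.* For good $t$ put
$$C_t(z)=\int_{-1}^1\frac{D_t(u)}{z-u}\,du,\qquad \exp C_t(z)-1=\frac{P_t(z)}{Q_t(z)}.$$
Here $Q_t$ is monic, with zeros at the right endpoints of the components of $\{g>t\}$ and at the left endpoints of the components of $\{\tilde g>t\}$. The numerator $P_t$ is a polynomial, because $\exp\int_v^w(z-u)^{-1}du=(z-v)/(z-w)$.

   Let $\nu_d$ be $1/d$ times the $E'$-mean of the zero counting measure of $Q_t$. The crossings of each function are alternately left and right endpoints. Lemma 3 therefore gives, for all intervals $J$,
$$\nu_d(J)\le(1+o(1))\frac{|J|}{2c}+\frac Cd. \tag{14}$$

   Put $U_d=d^{-1}E'\log|P_t|$. We need three estimates. First, $|C_t(z)|\le2/\operatorname{dist}(z,[-1,1])$ gives
$$U_d(z)\le V_{\nu_d}(z)+\frac2{d\operatorname{dist}(z,[-1,1])}. \tag{15}$$
The same bound and the maximum principle show that $\log|P_t|\le C(1+\deg Q_t)$ on each fixed disc. Hence the $U_d$ are subharmonic and locally uniformly bounded above.

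   Second, $C_t(z)=\sum_k\mu_k(t)z^{-k-1}$ for $|z|>1$. On a compact subset of $\{|z|\ge2\}$, for large $d$, this gives $|C_t(z)|\le d^{-c_0d/4}+2|z|^{-d}\le3|z|^{-d}$. There we obtain
$$U_d(z)\le V_{\nu_d}(z)-\log|z|+C/d. \tag{16}$$

   Third, put $z_d=u_d+\mathrm ih$. By (13), $-\operatorname{Im}C_t(z_d)$ lies between $4\arctan10-\pi>\pi/2$ and $\pi$. Thus $\operatorname{Re}\exp C_t(z_d)\le0$, and
$$U_d(z_d)\ge V_{\nu_d}(z_d). \tag{17}$$

3. *Passage to the limit.* Along a subsequence, $\nu_d$ converges weakly to a measure $\nu\le du/(2c)$ on $[-1,1]$. Its potential is continuous, and $V_{\nu_d}\to V_\nu$ off $[-1,1]$. By (14), for $0<\rho<1$,
$$\int\log^+\frac\rho{|z_d-u|}\,d\nu_d(u)\le C\rho+C\frac{\log d}d.$$
Truncating the logarithm therefore shows that $V_{\nu_d}(z_d)\to V_\nu(u_*)$.

   We apply the compactness theorem for subharmonic functions [7, Theorem 4.1.9]. A sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $U$. In the second case $\limsup\sup_FU_d\le\sup_FU$ for every compact $F$.

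   By (17) the first case is impossible, and $U(u_*)\ge V_\nu(u_*)$ by upper semicontinuity. From (15), (16) and the submean inequality,
$$U\le V_\nu\ \text{ on }\mathbb C,\qquad U(z)\le V_\nu(z)-\log|z|\ \text{ for }|z|>2. \tag{18}$$

4. *The contradiction.* If $c>1$, then $\nu$ has mass less than one. By (18), $U\to-\infty$ at infinity, which contradicts the maximum principle.

   If $c<1$, consider the upper semicontinuous function $U-V_\nu+G_c/c$. It is subharmonic off $I_c$, because $\gamma_c/c\ge\nu$ there by (12). By (11) and (18), it is bounded above on $\mathbb C$ and nonpositive on $I_c$. The singularity at infinity is removable, so the maximum principle makes it nonpositive everywhere. But $u_*\notin I_c$, and its value at $u_*$ is at least $G_c(u_*)/c>0$. ∎

The last two lemmas construct the pair of functions used in Theorem 1.

**Lemma 5.** *Let $|x|<1$ and $0<c<\sqrt{1-x^2}$. There are an integer $q\ge1$ and a real polynomial $S$ of degree at most $2q(1-c)$ such that*
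$$W(u)=q^{-1}\log|S(u)|-(1+u)\log(1+u)-(1-u)\log(1-u)$$
*has a unique maximum point $x'$ on $[-1,1]$. This point is interior, satisfies $W''(x')<0$, and can be taken arbitrarily close to $x$.*

*Proof.* Choose $c<c'<\sqrt{1-x^2}$ and put $\rho=(c'-c)/2$. By (12), $du-2\gamma_{c'}$ is a positive measure on $[-1,1]$ of mass $2(1-c')$. Take monic polynomials with $\lfloor2q(1-c')\rfloor$ zeros in $[-1,1]$ whose counting measures, divided by $q$, converge weakly to it. Multiply them by $(5-(u-x)^2)^{\lfloor\rho q\rfloor}$, and let $W_q$ be the corresponding functions $W$.

On $[-1,1]$ we have $\int_{-1}^1\log|u-v|\,dv=(1+u)\log(1+u)+(1-u)\log(1-u)-2$. Hence the averages of $W_q$ over intervals converge to those of
$$W_\infty(u)=-2V_{\gamma_{c'}}(u)-2+\rho\log(5-(u-x)^2).$$
Upper semicontinuity of the logarithmic kernel also gives $\limsup W_q(u_q)\le W_\infty(u)$ whenever $u_q\to u$. Since $x\in I_{c'}$, (11) shows that $x$ is the unique maximum point of the continuous function $W_\infty$. Therefore the maximum points of $W_q$ tend to $x$.

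Take $q$ large, choose one such point $x'$, and multiply the polynomial by $5-(u-x')^2$. The maximum is now unique, and the degree is at most $2q(1-c)$. All zeros of $S$ are real, so $(\log|S|)''(x')\le0$. Thus $W''(x')<0$. ∎

**Lemma 6.** *Let $c,q,x'$ be as in Lemma 5, and put $X(s)=(2s-1)/N-1$. For large multiples $N$ of $q$ there are smooth increasing diffeomorphisms $\Psi=\Psi_N$ of $\mathbb R$, equal to the identity outside $[\frac12,N+\frac12]$, with the following properties as $N\to\infty$.*

1. *$\Psi'\to1$ uniformly, and $\Psi^{(p)}\to0$ uniformly for each $p\ge2$.*
2. *There are integers $k_N$ with $X(k_N)\to x'$ such that $\Psi(s)-s\to\frac12$ uniformly for $|s-k_N|\le3$.*
3. *For each $0<\tau<\frac12$, the set $\bigcup_{k=1}^N(k-\tau,k+\tau)$ and its image under $\Psi$ have equal moments of all orders below $2cN-3$.*

*Proof.* We move the endpoints $k\pm\tau$ to the zeros of explicit polynomials.

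1. *Weights.* Put
$$f(v)=\exp(W''(x')v^2/2),\qquad\tilde f(v)=\int_0^\infty\frac{f(v-w)-f(v+w)}w\,dw.$$
The function $\tilde f$ is continuous, vanishes at $\pm\infty$, and satisfies $\tilde f(1)>0$. With $\lambda=1/\tilde f(1)$ write
$$\zeta(v)=1-\lambda\tilde f(v)+\mathrm i\pi\lambda f(v)=|\zeta(v)|\exp(\mathrm i\pi\vartheta(v)),\qquad0<\vartheta(v)<1.$$
Then $\inf|\zeta|>0$. The function $\vartheta$ is uniformly continuous, with $\vartheta(\pm\infty)=0$, $\max\vartheta<1$ and $\vartheta(1)=\frac12$.

   For complex $\tau,\beta$ and $1\le k\le N$ define
$$P_\beta(s)=C_N\,S(X(s))^{N/q}(s-1+\beta)(N+\beta-s),$$
$$w_k(\tau,\beta)=\frac{P_\beta(k+\tau)}{\Gamma(k)\Gamma(N+1-k)\Gamma(k+2\tau)\Gamma(N+1-k-2\tau)}. \tag{19}$$
The $w_k$ are entire, and $\deg P_\beta\le2N(1-c)+2$.

   Let $|\tau|,|\beta|\le1$. For $u=X(k)$ in a small fixed neighbourhood of $x'$, Stirling's formula gives uniformly
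$$w_k=C_N'(1-u^2)\exp\{NW(u)+2\tau W'(u)+O(1/N)\},$$
where $C_N'$ is a nonzero real multiple of $C_N$. Choose the real number $C_N$ so that $C_N'(1-x'^2)\exp(NW(x'))=\lambda$.

   Outside this neighbourhood the $w_k$ are exponentially small. Indeed, the maximum of $W$ is unique, and Stirling's formula holds for all $k$ up to powers of $N$. Moreover $|1/\Gamma(k\pm2\tau)|\le Ck^2/\Gamma(k)$ and $S(X(k+\tau))=S(u)+O(1/N)$.

   Put $v_k=\sqrt N(X(k)-x')$ for $k\in\mathbb Z$. Taylor expansion at $x'$ now gives, uniformly for $1\le k\le N$,
$$w_k(\tau,\beta)=\lambda f(v_k)+O(N^{-1/2}). \tag{20}$$

2. *Displacements.* Consider the entire functions
$$Z_k(\phi)=\sin(\pi\phi)\Big(1-\sum_{l=1}^N\frac{w_l(\tau,\beta)}{k-l+\phi}\Big).$$
We claim that, uniformly for $1\le k\le N$, $|\phi|\le2$ and $|\tau|,|\beta|\le1$,
$$Z_k(\phi)=|\zeta(v_k)|\sin\pi(\phi-\vartheta(v_k))+o(1). \tag{21}$$

   For integers $p$ we have $|\sin(\pi\phi)/(p+\phi)|\le C/(1+|p|)$. By (20), we may replace $w_l$ by $\lambda f(v_l)$ and sum over all $l\in\mathbb Z$, at a cost $O(N^{-1/2}\log N)$. With symmetric summation,
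$$\sum_{p\in\mathbb Z}\frac{f(v_{k-p})}{p+\phi}=\pi f(v_k)\cot\pi\phi+\sum_{p\ne0}\frac{f(v_{k-p})-f(v_k)}{p+\phi}.$$
Replace $p+\phi$ by $p$ in the last sum. After multiplication by $\sin\pi\phi$, this costs at most $C\sum_{p\ge1}p^{-2}\min(1,p/\sqrt N)=o(1)$. What remains is a Riemann sum for $\tilde f(v_k)$ with mesh $2/\sqrt N$. It converges uniformly, because the integrand has total variation bounded uniformly in $v_k$. This proves (21).

   By Rouché's theorem, $Z_k$ has exactly one zero $\phi_k(\tau,\beta)$ in the disc $|\phi-\vartheta(v_k)|<\frac12$, and
$$\phi_k(\tau,\beta)=\vartheta(v_k)+o(1) \tag{22}$$
uniformly. This zero is holomorphic in $(\tau,\beta)$ and, by uniqueness, real for real arguments. By (22) and Cauchy's estimates, each of its derivatives tends to zero uniformly on $|\tau|,|\beta|\le\frac34$.

3. *Gluing.* From now on $\tau\in[-\frac34,\frac34]$ is real. Set $\beta=\beta(\tau)$, a fixed smooth even function with values in $[0,\frac34]$ and $\beta(\tau)=|\tau|$ for $|\tau|\ge\frac14$. We drop $\beta$ from the notation.

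   Let $\frac14\le\tau\le\frac34$. The two linear factors of $P_\beta$ give $w_N(\tau)=w_1(\tau-1)=0$. For $1\le k<N$, the identity $\Gamma(z+1)=z\Gamma(z)$ gives
$$w_k(\tau)=w_{k+1}(\tau-1)=\frac{C_N\,S(X(k+\tau))^{N/q}}{\Gamma(k)\Gamma(N-k)\Gamma(k-1+2\tau)\Gamma(N+1-k-2\tau)}.$$
Thus $Z_k$ at $\tau$ coincides with $Z_{k+1}$ at $\tau-1$. By (22) and uniqueness, $\phi_k(\tau)=\phi_{k+1}(\tau-1)$. Since $Z_k(0)=-\pi w_k$ and $\vartheta(v_1),\vartheta(v_N)\to0$, we also get $\phi_N(\tau)=\phi_1(\tau-1)=0$.

   Consequently
$$\Psi(k+\tau)=k+\tau+\phi_k(\tau),\qquad1\le k\le N,\quad|\tau|\le\tfrac34,$$
is well defined, and it extends smoothly by the identity outside $[\frac12,N+\frac12]$. The derivative bounds give the first assertion, so $\Psi$ is a diffeomorphism for large $N$. The second assertion follows from (22) on choosing $k_N$ with $v_{k_N}\to1$.

4. *Moments.* Define monic polynomials of degree $N$ by
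$$A_\tau(s)=\prod_{l=1}^N(s-l-\tau),\qquad\tilde A_\tau(s)=A_\tau(s)\Big(1-\sum_{l=1}^N\frac{w_l(\tau)}{s-l-\tau}\Big).$$
Then $Z_k(\phi)$ is the product of $\tilde A_\tau(k+\tau+\phi)$ and the entire function $\sin(\pi\phi)/\prod_l(k-l+\phi)$. The latter has no zero with $0<k+\phi<N+1$. By (22), the $N$ distinct points $\Psi(k+\tau)$ are therefore exactly the zeros of $\tilde A_\tau$.

   Let $0<|\tau|<\frac12$. By the reflection formula, $A_\tau'(k+\tau)A_{-\tau}(k+\tau)$ equals $\pi^{-1}\sin(2\pi\tau)$ times the denominator in (19). Since $\beta$ is even and $\deg P_\beta<2N$, expansion in partial fractions gives
$$\frac{\sin2\pi\tau}\pi\,\frac{P_\beta(s)}{A_\tau(s)A_{-\tau}(s)}=\sum_l\frac{w_l(\tau)}{s-l-\tau}-\sum_l\frac{w_l(-\tau)}{s-l+\tau}.$$
Equivalently,
$$A_\tau\tilde A_{-\tau}-\tilde A_\tau A_{-\tau}=\frac{\sin2\pi\tau}\pi\,P_\beta.$$
Both products on the left are monic of degree $2N$, and their difference has degree at most $2N(1-c)+2$. By Newton's identities, their zeros have equal $p$-th power sums for $1\le p<2cN-2$. After rearrangement this reads
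$$\sum_{k=1}^N\big(\Psi(k+\tau)^p-\Psi(k-\tau)^p\big)=\sum_{k=1}^N\big((k+\tau)^p-(k-\tau)^p\big).$$
Division by $p$ gives the third assertion. ∎
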